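# An Omnibus Test for Treatment Effect Heterogeneity That Never Loses Local Power from a More Precise Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether making treatment-effect scores less noisy makes an omnibus test of heterogeneity more powerful. For the integrated conditional moment (ICM) test of Lapenta, Strittmatter and Vergara Merino (2026), it need not. At every significance level there is a randomized experiment in which adjusting for a predictive covariate strictly lowers local power, and the loss can approach one half as the level tends to zero. We construct a weighted sum of nested Wald statistics whose local asymptotic power is monotone in precision against every alternative. It is valid under the usual cross-fitting rates, for bounded scores with conditional variance bounded away from zero. It can be calibrated to match a given ICM test and to dominate that test once the score improves. With repeated cross sections of stable composition, it dominates the existing difference-in-differences test if the treated group's outcome regressions can also be learned. Finally, in the Gaussian limit, nested Wald sums are the only fixed-weight sums of squared whitened moments whose power is monotone under every increase in covariance.

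## 1 Introduction

One reason to use machine learning in policy evaluation is precision. In a randomized experiment it is the main reason, since adjustment is not needed for identification. For an average effect the benefit is clear: a smaller asymptotic variance gives a more powerful $t$-test. Researchers also want to know whether effects differ by age, income or education. It is natural to expect better adjustment to help there too.

Lapenta, Strittmatter and Vergara Merino (2026), henceforth LSV, propose an ICM test for this purpose. Their framework separates the controls $X$ from the covariates $X_c$ along which heterogeneity is assessed. One can therefore improve the adjustment while holding the hypothesis, the kernel and the signal fixed. This paper asks what then happens to power, and gives three answers.

First, power can fall. For any kernel that separates three covariate values, including the Gaussian kernel, and at every level, we give an experiment in which a valid and predictive control makes heterogeneity less likely to be detected. At small levels, a reversal occurs whenever adjustment rotates the leading principal component of the moments.

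Second, the problem can be removed. We rank the moments once and take a weighted sum of the Wald statistics for the first moment, the first two, and so on. A score with smaller asymptotic covariance then gives weakly higher local power in every direction and at every level. The ranking and weights can be taken from a baseline ICM test, in which case the new test dominates that baseline.

Third, the nested form is forced within a natural class. Consider tests that whiten the moments and apply a fixed rejection rule. If such a test is monotone under every increase in covariance, then to second order near the null its power is that of a fixed combination of nested Wald statistics. For quadratic rules, the statistic itself must be such a combination.

**Related Literature.** A first strand develops ICM tests and their local power (Bierens, 1982; Bierens and Ploberger, 1997). Orthogonal versions for effect heterogeneity are due to LSV, Lu and Song (2026a) and Escanciano (2026). Our results do not contradict their validity and consistency theorems. The closest observation we know is in Lu and Song (2026b). They prove that adjustment reduces the covariance of an expectile process, remark that this does not guarantee higher power, and turn to simulations.

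A second strand guarantees that adjustment does no asymptotic harm to an estimator of the average effect (Lin, 2013; Cohen and Fogarty, 2024). Such variance guarantees carry over to a Wald test with finitely many moments. We obtain a power guarantee for a test that is consistent against all fixed alternatives.

A third strand supplies our tools. Weighted components go back to Durbin and Knott (1972). Successive orthogonalization underlies Roy's (1958) step-down procedure and Khmaladze's (1981) transformation. The stochastic ordering of partial sums of noncentral chi-squares is due to Mathew and Nordström (1997), and the curvature operator of a test was studied by Janssen (1995). To our knowledge, the counterexamples, the dominating test and the characterization are new.

**Outline.** Section 2 explains the mechanism. Section 3 gives the negative result and the new test. Section 4 treats instrumental variables and difference-in-differences. Section 5 contains the characterization, and Section 6 concludes. All proofs are in the Appendix.

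## 2 Intuition and Overview

Suppose there are two estimated moments, $N_1$ and $\gamma+\sqrt{s}\,N_2$, where $N_1,N_2$ are independent standard normals. The signal is $\gamma$, and better adjustment lowers $s$. The ICM test rejects when
$$N_1^2+(\gamma+\sqrt{s}\,N_2)^2 \tag{1}$$
exceeds its null quantile. Evaluating chi-square probabilities gives the following powers.

| Level | $\gamma^2$ | Noisy score ($s=1$) | Precise score ($s\to0$) |
|---|---|---|---|
| 5% | 2 | 0.226 | 0.175 |
| 1% | 4 | 0.204 | 0.105 |

As $s\to0$ the second moment reveals $\gamma$ without error, yet the test performs worse. The reason is that the statistic weights each standardized principal component by its variance. A component that becomes more informative also receives less weight.

Fixing the weights is part of the remedy. The principal components also rotate when the score changes, so we fix an ordering of the moments as well. Let $W_k$ be the Wald statistic for the first $k$ of them. Its noncentrality can only rise when the covariance falls. Moreover, the joint law of $(W_1,W_2,\dots)$ is stochastically increasing in these noncentralities. Any fixed positive combination of the $W_k$ therefore gains power.

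## 3 Precision and Power under Unconfoundedness

### 3.1 Scores and Their Precision

Let $Y(0),Y(1)$ be potential outcomes and $D$ a binary treatment that is unconfounded given $X$. Write $m(X)=\operatorname{E}\{D\mid X\}$, assumed bounded away from zero and one, and $\mu_d(X)=\operatorname{E}\{Y\mid D=d,X\}$. The doubly robust score is
$$V=\mu_1-\mu_0+\frac{D(Y-\mu_1)}{m}-\frac{(1-D)(Y-\mu_0)}{1-m}.$$
The null hypothesis is that $\operatorname{E}\{U\mid X_c\}=0$ for some $\delta_0$, where $U=V-\delta_0A$. Here $A=1$. We keep $A$ general for use in Section 4.

Let $\phi$ map the values of $X_c$ into a separable real Hilbert space. In LSV, $\phi(x)$ is the function $t\mapsto\varphi(t^Tx)$ in $L^2(\rho)$, and $\langle\phi(x),\phi(x')\rangle$ is their kernel. We call $\phi$ *revealing* if $\operatorname{E}\{g(X_c)\phi(X_c)\}\ne0$ for every bounded $g$ that is not almost surely zero. The Gaussian kernel is revealing.

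**Assumption 3.1.** For each $n$ the sample is iid, the law of $X_c$ does not depend on $n$, and $V,A$ are bounded uniformly in $n$. Moreover:

(i) $\operatorname{E}\{U\mid X_c\}=h(X_c)/\sqrt n$ for a bounded function $h$;

(ii) $\operatorname{E}\{U^2\mid X_c\}\ge\underline v>0$, and it converges in $L^1$ to $v(X_c)$;

(iii) $\operatorname{E}\{A\mid X_c\}$ converges in $L^1$ to $a(X_c)$, with $\operatorname{E}a\neq0$;

(iv) $\phi$ is bounded and $\phi(X_c)$ is not almost surely constant.

The case $h=0$ is the null, and other choices give local alternatives. Fix a sequence $u_n\to0$ with $\sqrt n\,u_n\to\infty$.

**Assumption 3.2.** The estimates $\widehat V,\widehat A$ are cross-fitted over a fixed number of folds and are bounded by a constant with probability approaching one. For each fold, taking expectations over a new observation,
$$\operatorname{E}(\widehat V-V)^2+\operatorname{E}(\widehat A-A)^2=o_P(u_n),\qquad \operatorname{E}\big|\operatorname{E}\{\widehat V-\delta_0\widehat A-U\mid X_c\}\big|=o_P(n^{-1/2}).$$

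LSV's boundedness and $o_P(n^{-1/4})$ conditions, imposed along the sequence, imply Assumption 3.2, because the conditional bias is a product of nuisance errors. If $m$ is known, that bias is zero. The regressions may then converge to incorrect limits, which are used to define $V$.

Let $\operatorname{E}_n$ denote the sample mean, and set
$$\widehat\delta=\frac{\operatorname{E}_n\widehat V_i}{\operatorname{E}_n\widehat A_i},\qquad \widehat U_i=\widehat V_i-\widehat\delta\widehat A_i,\qquad \widehat\psi_i=\phi(X_{c,i})-\frac{\operatorname{E}_n\{\widehat A_j\phi(X_{c,j})\}}{\operatorname{E}_n\widehat A_j},$$
$$\widehat M=\sqrt n\,\operatorname{E}_n\{\widehat U_i\widehat\psi_i\},\qquad \widehat\Sigma=\operatorname{E}_n\{\widehat U_i^2\,\widehat\psi_i\otimes\widehat\psi_i\},\qquad \widehat R^\circ=\operatorname{E}_n\{\widehat\psi_i\otimes\widehat\psi_i\}.$$
Since $\operatorname{E}_n\widehat U_i=0$, LSV's statistic is $S_n=\|\widehat M\|^2$. With $\psi=\phi(X_c)-\operatorname{E}\{a\phi\}/\operatorname{E}a$, define
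$$\eta=\operatorname{E}\{h\psi\},\qquad \Sigma=\operatorname{E}\{v\,\psi\otimes\psi\},\qquad R^\circ=\operatorname{E}\{\psi\otimes\psi\}.$$
Lemma A.1 shows that $\widehat M$ converges in distribution to $M\sim N(\eta,\Sigma)$.

For an operator $R$ with eigenvalues $r_1\ge r_2\ge\dots$, let $q(R)$ be the $1-\alpha$ quantile of $\sum_kr_kN_k^2$, with $N_k$ iid standard normal. With a critical value consistent for $q(\Sigma)$, the ICM test has local power
$$\pi_S(\eta,\Sigma)=\Pr\big(\|M\|^2>q(\Sigma)\big).$$

We call score 1 *more precise* than score 0 if they have the same $\eta$ and $\Sigma_1\le\Sigma_0$, meaning that $\Sigma_0-\Sigma_1$ is nonnegative definite. It suffices that they share $h$ and $a$ and that $v_1\le v_0$.

Adjustment produces this ordering. Replace $\mu_d$ by working regressions $\bar\mu_d$, and put $g=(1-m)\mu_1+m\mu_0$, with $\bar g$ defined likewise. The score changes by $-(D-m)(\bar g-g)/\{m(1-m)\}$. This term has mean zero given $X$ and is uncorrelated with $U$ given $X$. Hence $h$ is unchanged, and the conditional second moment rises by
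$$\operatorname{E}\left\{\frac{(\bar g-g)^2}{m(1-m)}\,\Big|\,X_c\right\}. \tag{2}$$
A learner that lowers (2) at every value of $X_c$ yields a more precise score. So does adding a control that leaves the propensity score unchanged.

### 3.2 The ICM Test Is Not Monotone

Consider two analysts who run LSV's bootstrap test on the same randomized experiment. One uses $X=X_c$. The other uses $X=(X_c,X_+)$, where $X_+$ is a pre-treatment predictor of the outcome. Both estimate their nuisance functions at the parametric rate.

> **Proposition 3.1.** In (a) and (b), suppose that $\phi(x_1),\phi(x_2),\phi(x_3)$ are affinely independent for some points $x_1,x_2,x_3$.
>
> (a) For all $0<\alpha<\beta<1$, there is an experiment satisfying Assumptions 3.1 and 3.2 in which local power exceeds $\beta$ without $X_+$ and is below $\beta$ with it.
>
> (b) For every $\epsilon>0$ and all sufficiently small $\alpha$, there is such an experiment in which local power exceeds $1/2-\epsilon$ without $X_+$ and is below $\epsilon$ with it.
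>
> (c) In any design satisfying Assumption 3.1, let two scores have the same $\psi$ and covariances $\Sigma_1\le\Sigma_0$. If the leading eigenspace of $\Sigma_0$ is not contained in that of $\Sigma_1$, there is a bounded $h$ for which $\pi_S(\eta,\Sigma_0)/\pi_S(\eta,\Sigma_1)\to\infty$ as $\alpha\to0$.

Parts (a) and (b) realize example (1) with three subgroups. The covariate predicts outcomes in exactly the subgroup whose effect differs. Part (c) shows that the reversal does not depend on this construction. Ridge-regularized studentization does not prevent it either (Remark A.1).

### 3.3 A Nested Wald Statistic

The new test uses a *reference operator* $\widehat R$ to rank and weight the moments. The reference stays the same when the score is improved. There are two leading choices.

- The default is $\widehat R=\widehat R^\circ$, which depends only on $X_c$ when $A=1$.
- The baseline choice is $\widehat R=\operatorname{E}_n\{\widehat U_{0i}^2\,\widehat\psi_i\otimes\widehat\psi_i\}$, where $\widehat U_0$ is, for instance, the unadjusted score. Its limit is $\Sigma_0$.

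**Assumption 3.3.** The operator $\widehat R$ is nonnegative, and it and its trace converge in probability to $R$ (in operator norm) and $\operatorname{tr}R$. For some $C>0$, $R\ge R^\circ/C$, and $\widehat R\le C\widehat R^\circ$ with probability approaching one.

By Lemma A.1, both choices satisfy this assumption, the second whenever the baseline score satisfies Assumptions 3.1 and 3.2 with the same $a$.

Let $\widehat r_1\ge\widehat r_2\ge\dots$ and $\widehat e_1,\widehat e_2,\dots$ be the eigenvalues and eigenvectors of $\widehat R$. Let $k_n$ be the number of eigenvalues above $u_n$. With $\widehat W_0=0$ and $0/0=0$, define
$$\widehat W_k=\sup_{f\in\operatorname{span}(\widehat e_1,\dots,\widehat e_k)}\frac{\langle f,\widehat M\rangle^2}{\langle f,\widehat\Sigma f\rangle},\qquad J_n=\sum_{k\le k_n}\widehat r_k(\widehat W_k-\widehat W_{k-1}).$$

> **Nested Wald test for heterogeneity**
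>
> 1. Form the matrix $\boldsymbol F$ with entries $\langle\widehat\psi_i,\widehat\psi_j\rangle$ by centering the kernel matrix. Let $\boldsymbol\Omega$ be the identity for the default reference, or $\operatorname{diag}(\widehat U_{0i})$ for the baseline reference.
> 2. Compute the eigenpairs $(\widehat r_k,y_k)$ of $\boldsymbol{\Omega F\Omega}/n$ with $\widehat r_k>u_n$, and set $p_k=\boldsymbol{F\Omega}y_k$.
> 3. Regress the constant 1 on $\widehat U_ip_{1i},\dots,\widehat U_ip_{ki}$. The uncentered explained sum of squares is $\widehat W_k$. One QR decomposition gives it for all $k$.
> 4. Reject if $J_n$ exceeds $\widehat q$, the $1-\alpha$ quantile of $\sum_{k\le k_n}\widehat r_kN_k^2$.

Define $W_k$ in the same way from $(M,\Sigma,R)$, and let
$$J=\sum_k(r_k-r_{k+1})W_k,\qquad \pi_J(\eta,\Sigma;R)=\Pr\big(J>q(R)\big).$$

> **Proposition 3.2.** Let Assumptions 3.1–3.3 hold.
>
> (a) $J_n\overset{d}{\to}J$ and $\Pr(J_n>\widehat q)\to\pi_J(\eta,\Sigma;R)$. Under the null this limit equals $\alpha$.
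>
> (b) Replace Assumption 3.1(i) by a fixed alternative, with $\delta_0=\operatorname{E}V/\operatorname{E}A$. If $\phi$ is revealing, then $\Pr(J_n>\widehat q)\to1$.

The test is therefore omnibus. The number of moments may grow without any faster nuisance rate than the ICM test uses.

### 3.4 Monotone Power

> **Proposition 3.3.** Fix $R$ and $\eta$ as above. Let $\Sigma_1\le\Sigma_0$ be covariance operators lying between two positive multiples of $R^\circ$. For every $\alpha\in(0,1)$:
>
> (a) $\pi_J(\eta,\Sigma_1;R)\ge\pi_J(\eta,\Sigma_0;R)$. The inequality is strict if $\eta\neq0$ and $\langle f,(\Sigma_0-\Sigma_1)f\rangle>0$ whenever $\langle f,R^\circ f\rangle>0$.
>
> (b) $\pi_J(\eta,\Sigma_0;\Sigma_0)=\pi_S(\eta,\Sigma_0)$. Consequently $\pi_J(\eta,\Sigma_1;\Sigma_0)\ge\pi_S(\eta,\Sigma_0)$.

The strictness condition in (a) holds if $v_1<v_0$ almost surely. Part (b) shows how to use a better score without risk to local power: the baseline supplies the ranking and weights, and the better score supplies the Wald statistics. Simply inserting the better score into $S_n$ carries no such guarantee.

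The difference can be large. The experiments in Proposition 3.1(a)–(b) can be chosen so that the nested test with $X_+$ and the default reference has local power arbitrarily close to one.

## 4 Beyond Unconfoundedness

### 4.1 Local Average Treatment Effects and Panel Data

For local average treatment effects, $V$ and $A$ are LSV's reduced-form and first-stage scores. Then $U$ is the doubly robust score for the effect of the instrument on $Y-\delta_0D$, so (2) applies with the instrument in place of $D$. For difference-in-differences with panel data, $V$ is LSV's panel score and $A$ is the treated-group indicator. Propositions 3.2 and 3.3 cover both designs under Assumptions 3.1–3.3.

### 4.2 Difference-in-Differences with Repeated Cross Sections

Let $G$ indicate the treated group and $T$ the post-treatment period, with $\lambda=\Pr(T=1)\in(0,1)$. Take $A=G$, and write
$$\mu_{gt}=\operatorname{E}\{Y\mid G=g,T=t,X\},\quad \Delta_g=\mu_{g1}-\mu_{g0},\quad \omega=\frac{G-m^G}{1-m^G},$$
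where $m^G=\operatorname{E}\{G\mid X\}$. Following Chang (2020), LSV use the score
$$V^{rcs}(\lambda)=\omega\left[\frac{YT-\mu_0^{YT}}{\lambda(1-\lambda)}-\frac{Y-\mu_0^Y}{1-\lambda}\right],$$
where $\mu_0^{YT}$ and $\mu_0^Y$ are the regressions of $YT$ and $Y$ on $X$ in the control group. They estimate $\lambda$ by $\operatorname{E}_nT_i$. The efficient score of Sant'Anna and Zhao (2020) is
$$V^{eff}=G(\Delta_1-\Delta_0)+\omega\,\frac{T-\lambda}{\lambda(1-\lambda)}\,(Y-\mu_{GT}).$$

**Assumption 4.1.**

(i) $T$ is independent of $(G,X)$, the law of $(G,T,X)$ does not depend on $n$, and $m^G\le1-\epsilon$.

(ii) $Y$ is uniformly bounded, each $\mu_{gt}$ converges in $L^2$ along the sequence, and $(V^{eff},G)$ satisfies Assumption 3.1.

(iii) The cross-fitted estimators of $m^G,\mu_0^Y,\mu_0^{YT}$ and the four $\mu_{gt}$ have $L^2$ errors $o_P(n^{-1/4})$. With probability approaching one they are bounded, and $\widehat m^G$ is bounded away from one.

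In $\widehat V^{eff}$, estimate $\lambda$ on the training folds. As the reference, take the estimated covariance of LSV's moments:
$$\widehat R=\operatorname{E}_n\{\widehat f_i\otimes\widehat f_i\},\qquad \widehat f_i=\widehat U_i^{rcs}\widehat\psi_i+(T_i-\widehat\lambda)\operatorname{E}_n\{\partial_\lambda\widehat V_j^{rcs}\,\widehat\psi_j\}.$$
Finally, let $\ell=\omega\{\mu_{G1}/\lambda+\mu_{G0}/(1-\lambda)\}$, evaluated at the limiting regressions.

> **Proposition 4.1.** Under Assumption 4.1, consider the nested test based on $\widehat V^{eff}$ and this reference. Compare it with LSV's statistic, used with any critical value consistent for its null quantile.
>
> (a) The nested test has asymptotic level $\alpha$, and its local power is at least as high for every $h$.
>
> (b) If $\operatorname{Var}(\ell\mid X_c)>0$ almost surely, its local power is strictly higher for every $h$ with $\eta\ne0$.

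The additional requirement relative to LSV is that the treated group's two outcome regressions be estimable at the stated rate.

## 5 Which Tests Are Monotone?

We now work in the Gaussian limit. Let $\mathbb K$ be a separable Hilbert space of moments, of finite or infinite dimension. Normalize the covariance of the best available score to $I$, and let $\mathcal C$ be the set of bounded self-adjoint operators $\Sigma\ge I$. We observe a Gaussian process $M(f)$, $f\in\mathbb K$, with mean $\langle f,\eta\rangle$ and covariance $\langle f,\Sigma g\rangle$.

A *whitening rule* chooses, for each $\Sigma\in\mathcal C$, a basis $(f_k^\Sigma)$ that is orthonormal for $\langle f,\Sigma g\rangle$. It rejects with probability $\tau(M(f_1^\Sigma),M(f_2^\Sigma),\dots)$, where $\tau$ is a fixed measurable function with values in $[0,1]$. The basis may depend on $\Sigma$ in any way, even discontinuously.

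The power of the rule is $\pi(L_\Sigma\eta)$, where $L_\Sigma\eta=(\langle f_k^\Sigma,\eta\rangle)_k$ and $\pi(\theta)=\operatorname{E}\tau(N+\theta)$. The rule is *monotone* if, for every $\eta$, this power is nonincreasing in $\Sigma$ on $\mathcal C$. Its curvature at the null is the operator $B$ defined by
$$\langle\theta,B\theta\rangle=\frac{d^2}{dt^2}\,\pi(t\theta)\Big|_{t=0}.$$
The rule is *quadratic* if $\tau(z)=\mathbf 1\{\sum_kw_kz_k^2>q\}$, with $q>0$ and summable weights $w_k\ge0$, not all zero.

For a finite-dimensional $\mathcal E\subset\mathbb K$, let $W(\mathcal E)$ be the Wald statistic for the moments in $\mathcal E$. Its noncentrality is
$$\nu(\mathcal E;\eta,\Sigma)=\sup_{f\in\mathcal E}\frac{\langle f,\eta\rangle^2}{\langle f,\Sigma f\rangle}.$$
Finite sequences of eigenvalues or weights are padded with a zero.

> **Proposition 5.1.**
>
> (a) If a whitening rule is monotone, then $B$ is compact and nonnegative. Let $b_1>b_2>\dots$ be its distinct positive eigenvalues. There are finite-dimensional spaces $\mathcal E_1\subset\mathcal E_2\subset\dots$, not depending on $\Sigma$, such that
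> $$\langle L_\Sigma\eta,BL_\Sigma\eta\rangle=\sum_j(b_j-b_{j+1})\,\nu(\mathcal E_j;\eta,\Sigma).$$
>
> (b) If, in addition, $B$ is injective with simple eigenvalues, then the whitened coordinates in its eigenbasis are, up to sign, the Gram–Schmidt $t$-ratios of one fixed ordered list of moments.
>
> (c) A quadratic rule with distinct positive weights $w_{(1)}>w_{(2)}>\dots$ is monotone if and only if its statistic equals $\sum_j(w_{(j)}-w_{(j+1)})W(\mathcal E_j)$ for nested spaces that do not depend on $\Sigma$.

Thus a monotone quadratic rule must rank the moments before it sees their covariance. For example, fixed unequal weights applied to the symmetrically whitened moments $\Sigma^{-1/2}M$ never give a monotone test.

The proposition requires monotonicity over all of $\mathcal C$. This class is larger than the family $\operatorname{E}\{v\psi\otimes\psi\}$, as is natural given the covariance in Section 4.2. We do not claim uniqueness over that smaller family, or among tests whose rejection rule varies with $\Sigma$.

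## 6 Conclusions

A more precise score can make the ICM heterogeneity test less powerful, because it changes how the test weights and ranks its moments. Holding the ranking and weights fixed, and using the score only through nested Wald statistics, makes local power monotone. Among quadratic whitening rules, no other construction is monotone under every increase in covariance.

All comparisons here are asymptotic and local. They do not rank the nested and ICM tests when both use the same improved score. Finite-sample performance, including the choice of $u_n$, remains to be studied.

## Appendix A: Proofs

We use repeatedly that a nontrivial sum $Q=\sum_kr_kN_k^2$, with summable $r_k\ge0$, has no atoms and gives positive probability to every open interval in $(0,\infty)$. Its quantiles are therefore continuous in the weights under $\ell^1$ convergence.

### A.1 A Preliminary Lemma

**Lemma A.1.** *Under Assumptions 3.1 and 3.2:*

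*(a) $\widehat M\overset{d}{\to}N(\eta,\Sigma)$;*

*(b) $\widehat\Sigma\to\Sigma$ and $\widehat R^\circ\to R^\circ$ in probability in operator norm, and their traces converge;*

*(c) $\widehat\Sigma\ge(\underline v/2)\widehat R^\circ-o_P(u_n)I$.*

*Proof.* Put $d_i=\widehat V_i-\delta_0\widehat A_i-U_i$. Given the training sample, the vectors $d_i\phi(X_{c,i})$ in a fold are iid. Their mean has norm $o_P(n^{-1/2})$ and their second moment is $o_P(1)$. Chebyshev's inequality gives $\sqrt n\operatorname{E}_n\{d_i\phi(X_{c,i})\}=o_P(1)$, and likewise $\sqrt n\operatorname{E}_nd_i=o_P(1)$.

The law of large numbers gives $\operatorname{E}_n\widehat A_i\to\operatorname{E}a$ and shows that the centering vector in $\widehat\psi_i$ converges to $\operatorname{E}\{a\phi\}/\operatorname{E}a$. Hence $\widehat\delta-\delta_0=O_P(n^{-1/2})$ and $\operatorname{E}_n(\widehat U_i-U_i)^2=o_P(u_n)$.

Since $\operatorname{E}_n\{\widehat A_i\widehat\psi_i\}=0$,
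$$\widehat M=\sqrt n\operatorname{E}_n\{(\widehat V_i-\delta_0\widehat A_i)\widehat\psi_i\}=\sqrt n\operatorname{E}_n\{U_i\psi_i\}+o_P(1).$$
The summands are bounded, have mean $\eta/\sqrt n$, and have second-moment operator converging to $\Sigma$. Finite-dimensional convergence follows from Lindeberg's theorem. For tightness, let $P_k$ be finite-rank projections increasing to $I$. Then $\operatorname{E}\|(I-P_k)U\psi\|^2\le C\operatorname{E}\|(I-P_k)\psi\|^2\to0$, uniformly in $n$. This proves (a).

Part (b) follows from the bounds above and Chebyshev's inequality, applied in Hilbert–Schmidt norm and to the traces.

For (c), use $\widehat U_i^2\ge U_i^2/2-(\widehat U_i-U_i)^2$. Write $v_n=\operatorname{E}\{U^2\mid X_c\}$. Expanding in the centering vector shows that $\operatorname{E}_n\{(U_i^2-v_n(X_{c,i}))\widehat\psi_i\otimes\widehat\psi_i\}=O_P(n^{-1/2})=o_P(u_n)$. Now apply $v_n\ge\underline v$. ∎

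### A.2 Proof of Proposition 3.1

*The experiment.* Write $\phi_j=\phi(x_j)$. Relabel the points so that the triangle they form has an acute angle at $\phi_3$. Give $x_j$ probability $p_j$, with $p_1=p_2$, and let $\psi_j=\phi_j-\sum_lp_l\phi_l$. The inner product $\langle\psi_1,\psi_2\rangle$ is negative at $p_3=0$ and positive at $p_3=1$. Choose $p_3\in(0,1)$ so that it vanishes. Both vectors are nonzero by affine independence, and $\psi_3$ lies in their span.

Let $D$ be a fair coin and $X_+,\varepsilon$ be fair signs, all independent of each other and of $X_c$. Set
$$Y(0)=\tfrac12\{b(X_c)X_++\sigma(X_c)\varepsilon\},\qquad Y(1)=Y(0)+h(X_c)/\sqrt n.$$
The score is $h/\sqrt n+(2D-1)\sigma\varepsilon$ with $X_+$, and $h/\sqrt n+(2D-1)(bX_++\sigma\varepsilon)$ without it. So $v_1=\sigma^2$ and $v_0=\sigma^2+b^2$. Cell averages estimate all nuisance functions at the parametric rate.

Let $b$ and $h$ vanish except at $x_2$, and choose
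$$\sigma^2(x_1)=\frac1{p_1\|\psi_1\|^2},\quad \sigma^2(x_2)=\sigma^2(x_3)=\epsilon',\quad b^2(x_2)=\frac s{p_2\|\psi_2\|^2},\quad h(x_2)=\frac\gamma{p_2\|\psi_2\|}.$$
In the basis $\psi_j/\|\psi_j\|$, $j=1,2$, we have $\eta=(0,\gamma)$. As $\epsilon'\to0$, $\Sigma_1\to\operatorname{diag}(1,0)$ and $\Sigma_0\to\operatorname{diag}(1,s)$.

*The bootstrap.* LSV's weights $\xi_i$ have mean and variance one. Let $\bar u=\operatorname{E}_n\{(\xi_i-1)\widehat U_i\}$. Rearranging their bootstrap process gives exactly
$$\sqrt n\operatorname{E}_n\{(\xi_i-1)\widehat U_i\widehat\psi_i\}-\sqrt n\,\{\bar u+\widehat\delta(\operatorname{E}_n\xi_i-1)\}\operatorname{E}_n\{(\xi_i-1)\phi(X_{c,i})\}.$$
The second term is $O_P(n^{-1/2})$. Given the data, the first converges to $N(0,\Sigma)$ by Lindeberg's theorem and Lemma A.1(b). So the bootstrap test has local power $\pi_S$.

Since $\pi_S$ is continuous at every nonzero $2\times2$ covariance matrix, it suffices to prove strict inequalities at $\epsilon'=0$. Let $q_s$ be the null quantile of (1), and $\pi(s,\gamma)$ its power.

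*Part (a).* Let $\bar F$ and $f$ be the survival function and density of $\chi^2_1$. Then
$$\pi(s,\gamma)=\operatorname{E}\bar F\big(q_s-\gamma^2-2\gamma\sqrt sN_2-sN_2^2\big).$$
Choose $\gamma^2\in(0,q_0)$ with $\bar F(x)=\beta$, where $x=q_0-\gamma^2$. The function $\bar F$ is bounded and is smooth near $x$ and $q_0$, and $\Pr(|N_2|>s^{-1/4})=o(s)$. We may therefore expand under the expectation. Expanding the identity $\pi(s,0)=\alpha$ gives $q_s=q_0+s+o(s)$. Consequently
$$\pi(s,\gamma)=\beta-2\gamma^2f'(x)\,s+o(s).$$
As $f'(x)<0$, we have $\pi(s,\gamma)>\beta=\pi(0,\gamma)$ for small $s>0$. Decreasing $\gamma$ slightly makes both inequalities strict.

*Part (b).* Take $s=1$ and $\gamma^2=q_0-x$, with $x$ fixed and $\bar F(x)<\epsilon$. Then $\pi(0,\gamma)<\epsilon$. We have $q_1=2\log(1/\alpha)$, and Mills' ratio gives $q_1-q_0=O(\log q_0)$. Hence $\sqrt{q_1}-\gamma\to0$ as $\alpha\to0$, and
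$$\pi(1,\gamma)\ge\Pr(N_2>\sqrt{q_1}-\gamma)\to\tfrac12.$$

In these experiments $R^\circ$ has rank two and does not depend on $\epsilon'$. With $X_+$, the noncentrality of $W_2$ diverges as $\epsilon'\to0$, and $J\ge r_2W_2$. This proves the claim at the end of Section 3.4.

*Part (c).* Let $\mathcal E$ be the leading eigenspace of $\Sigma_1$, and let $f_0\notin\mathcal E$ be a leading eigenvector of $\Sigma_0$. Both operators have the same kernel as $R^\circ$, and $g\mapsto\langle g,\psi\rangle\in L^2$ is injective on the orthogonal complement of that kernel. Let $h$ be the residual from projecting $\langle f_0,\psi\rangle$ on $\{\langle g,\psi\rangle:g\in\mathcal E\}$. Then $h$ is bounded, $\eta\perp\mathcal E$, and $\langle\eta,f_0\rangle=\operatorname{E}h^2>0$.

For either covariance, write $\|M\|^2=r\chi^2_k(\theta^2)+\Xi$. Here $r$ is the leading eigenvalue, $k$ its multiplicity, and $r\theta^2$ the squared norm of the projection of $\eta$ on its eigenspace. The remainder $\Xi$ is independent of the first term and has $\operatorname{E}e^{t\Xi}<\infty$ for some $t>1/(2r)$.

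We use Breiman's lemma (see Cline and Samorodnitsky, 1994). If $\xi\ge0$ has a regularly varying tail of index $-1$, and $\zeta\ge0$ is independent with a finite moment of some order above one, then $\Pr(\xi\zeta>y)\sim\operatorname{E}\zeta\,\Pr(\xi>y)$. Applied to exponentials, it gives
$$\Pr(r\chi^2_k+\Xi>y)\sim\operatorname{E}e^{\Xi/(2r)}\,\Pr(r\chi_k^2>y).$$
Under $\Sigma_1$ we have $\theta=0$ under both null and alternative, so $\pi_S/\alpha$ has a finite limit. Under $\Sigma_0$ we have $\theta\neq0$, and the Poisson mixture representation gives
$$\pi_S\ge(1-e^{-\theta^2/2})\Pr\big(r\chi^2_{k+2}>q(\Sigma_0)\big).$$
Since $\Pr(\chi^2_{k+2}>y)/\Pr(\chi^2_k>y)\to\infty$, it follows that $\pi_S/\alpha\to\infty$. ∎

**Remark A.1.** Consider the ridge statistic $\langle M,(\Sigma+\kappa I)^{-1}M\rangle$, with $\kappa>0$ fixed, compared with its own null quantile. Up to scale, it multiplies the second term of (1) by $(1+\kappa)/(s+\kappa)$. Put $\tilde\gamma^2=(1+1/\kappa)\gamma^2$ and suppose $x=q_0-\tilde\gamma^2>0$. The same expansion shows that the derivative of power in $s$ at zero is
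$$\tilde\gamma^2f(x)\{(1+1/\kappa)(1+1/x)-1/\kappa\}>0.$$

### A.3 Proof of Proposition 3.3

Let $e_1,e_2,\dots$ be the eigenvectors of $R$ with positive eigenvalues. Orthonormalize them successively for $\langle f,\Sigma g\rangle$. This gives $W_k=\sum_{j\le k}Z_j^2$, with independent $Z_j\sim N(\theta_j,1)$ and
$$\sum_{j\le k}\theta_j^2=\nu_k(\Sigma):=\sup_{f\in\operatorname{span}(e_1,\dots,e_k)}\frac{\langle f,\eta\rangle^2}{\langle f,\Sigma f\rangle}.$$
Clearly $\nu_k(\Sigma_1)\ge\nu_k(\Sigma_0)$. Also $\sup_k\nu_k<\infty$, because $\langle f,\eta\rangle^2\le\operatorname{E}h^2\,\langle f,R^\circ f\rangle$.

The next step is the ordering of Mathew and Nordström (1997), which we prove by coupling. Let $\Gamma$ be a compound Poisson process with rate $1/2$ and $\chi^2_2$ jumps, independent of $(N_j)$. A $\chi_1^2(\theta^2)$ variable has the law of $N_1^2+\Gamma(\theta^2)$. By independence of increments, $(W_k)_k$ has the law of $(\sum_{j\le k}N_j^2+\Gamma(\nu_k))_k$. Thus
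$$J\overset{d}{=}\sum_kr_kN_k^2+\sum_k(r_k-r_{k+1})\,\Gamma(\nu_k(\Sigma)). \tag{3}$$
The first sum does not depend on $\Sigma$, and $\Gamma$ is nondecreasing. This proves the weak inequality in (a). It also shows that $\pi_J=\alpha$ when $\eta=0$.

For strictness, note that $\ker R=\ker R^\circ$ and that $\eta$ is orthogonal to this kernel. So there is a $k$ with $r_k>r_{k+1}$ and $\nu_k(\Sigma_0)>0$. The stated condition then gives $\nu_k(\Sigma_1)>\nu_k(\Sigma_0)$.

With positive probability, $\Gamma$ has exactly one jump in $[0,\sup_j\nu_j(\Sigma_1)]$, located in $(\nu_k(\Sigma_0),\nu_k(\Sigma_1))$ and of size less than $q(R)/r_1$. On this event, the second sum in (3) is strictly larger under $\Sigma_1$ and is below $q(R)$ under both covariances. The first sum is independent and charges every interval, so power increases strictly.

For (b), if $R=\Sigma$ then $Z_k=\langle e_k,M\rangle/\sqrt{r_k}$, so $J=\sum_kr_kZ_k^2=\|M\|^2$. ∎

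### A.4 Proof of Proposition 3.2

Let $\widehat\Pi_s$ project on the eigenvectors of $\widehat R$ with eigenvalues above $s$, and let $\widehat W(s)$ be the corresponding Wald statistic. Define $\Pi_s$ and $W(s)$ likewise. Summation by parts gives
$$J_n=\int_0^\infty\widehat W(s\vee u_n)\,ds,\qquad J=\int_0^\infty W(s)\,ds.$$

*Part (a).* By Lemma A.1 and Assumption 3.3, $\widehat\Sigma\ge2c\widehat R-\epsilon_nu_nI$ for some $c>0$ and $\epsilon_n=o_P(1)$. By Skorokhod's representation, we may assume that $(\widehat M,\widehat\Sigma,\widehat R,\epsilon_n)\to(M,\Sigma,R,0)$ almost surely.

On the range of $\widehat\Pi_{u_n}$ we have $\langle f,\widehat Rf\rangle\ge u_n\|f\|^2$. For large $n$, therefore, $\langle f,\widehat\Sigma f\rangle\ge c\langle f,\widehat Rf\rangle$ on that range. It follows that
$$\widehat W(s\vee u_n)\le\frac1c\sum_{k:\,\widehat r_k>s}\frac{\langle\widehat e_k,\widehat M\rangle^2}{\widehat r_k}. \tag{4}$$
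If $s>0$ is not an eigenvalue of $R$, then $\widehat\Pi_s\to\Pi_s$ in norm. Since $\Sigma\ge2cR$, the operator $\Pi_s\Sigma\Pi_s$ is invertible on the range of $\Pi_s$, and so $\widehat W(s)\to W(s)$. By (4) and dominated convergence, the integrals over $[\epsilon,\infty)$ converge for each $\epsilon>0$.

For the remaining part, let $g_\epsilon(r)=\epsilon/\max(r,\epsilon)$, a continuous function. Integrating (4) gives
$$\int_0^\epsilon\widehat W(s\vee u_n)\,ds\le c^{-1}\langle\widehat M,g_\epsilon(\widehat R)\widehat M\rangle\longrightarrow c^{-1}\langle M,g_\epsilon(R)M\rangle.$$
As $\epsilon\to0$, the last inner product tends to the squared norm of the projection of $M$ on $\ker R$. This projection is zero, because $f\in\ker R$ implies $\langle f,\psi\rangle=0$ almost surely. Hence $J_n\overset{d}{\to}J$.

The eigenvalues $\widehat r_k$ converge termwise and their sum converges, so they converge in $\ell^1$ by Scheffé's lemma. The same holds after truncation at $u_n$. Thus $\widehat q\to q(R)$ in probability. By (3), $J$ has no atoms, and (a) follows.

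*Part (b).* Now $\widehat M/\sqrt n\to\bar\eta=\operatorname{E}\{U\phi\}=\operatorname{E}\{U\psi\}$. This vector is nonzero because $\phi$ is revealing, and it is orthogonal to $\ker R$. Choose $s>0$, not an eigenvalue of $R$, with $\Pi_s\bar\eta\neq0$. For large $n$,
$$J_n\ge s\widehat W(s)\ge s\|\widehat\Pi_s\widehat M\|^2/\|\widehat\Sigma\|\overset{P}{\to}\infty.$$
By Markov's inequality, $\widehat q\le\operatorname{tr}\widehat R/\alpha=O_P(1)$. ∎

### A.5 Proof of Proposition 4.1

Independence of $T$ and $(G,X)$ gives
$$V^{rcs}=\omega\left\{\frac{(T-\lambda)Y}{\lambda(1-\lambda)}-\Delta_0\right\}.$$
Using $\omega G=G$ and checking the cases $T=0,1$, we obtain $V^{rcs}=V^{eff}+(T-\lambda)\ell$, with $\ell$ evaluated at the current regressions. The two scores therefore share the same $h$.

Given $X$, the bias of $\widehat V^{eff}$ is bounded by
$$C\big(|\widehat m^G-m^G|+|\widehat\lambda-\lambda|\big)\sum_{g,t}|\widehat\mu_{gt}-\mu_{gt}|.$$
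The bias of $\widehat V^{rcs}(\lambda)$ at the true $\lambda$ is $(\Delta_0-\widehat\Delta_0)(m^G-\widehat m^G)/(1-\widehat m^G)$, where $\widehat\Delta_0=(\widehat\mu_0^{YT}-\lambda\widehat\mu_0^Y)/\{\lambda(1-\lambda)\}$. Both scores therefore satisfy Assumption 3.2.

Apply the argument of Lemma A.1 together with a mean-value expansion in $\widehat\lambda$. LSV's moment vector equals $\sqrt n\operatorname{E}_nf_i+o_P(1)$, where
$$f=U^{eff}\psi+(T-\lambda)(\ell\psi+\zeta),\qquad \zeta=\lim_n\operatorname{E}\{\partial_\lambda V^{rcs}\psi\}.$$
The limit defining $\zeta$ exists because the $\mu_{gt}$ converge.

The conditional mean $\operatorname{E}\{U^{eff}\mid G,T,X\}=G(\Delta_1-\Delta_0-\delta_0)$ does not depend on $T$. So the two terms of $f$ are uncorrelated, and the moment vector converges to $N(\eta,\Sigma^{rcs})$ with
$$\Sigma^{rcs}=\Sigma^{eff}+\lambda(1-\lambda)\operatorname{E}\{(\ell\psi+\zeta)\otimes(\ell\psi+\zeta)\}.$$

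As in Lemma A.1(b), $\widehat R$ and its trace converge to $\Sigma^{rcs}$ and its trace. Boundedness and the Cauchy–Schwarz inequality give $\widehat R\le C\widehat R^\circ$ with probability approaching one, and $\Sigma^{rcs}\ge\underline vR^\circ$. So Assumption 3.3 holds, and Propositions 3.2 and 3.3(b) give (a).

For (b), apply Proposition 3.3(a) and the bound
$$\langle g,(\Sigma^{rcs}-\Sigma^{eff})g\rangle\ge\lambda(1-\lambda)\operatorname{E}\{\operatorname{Var}(\ell\mid X_c)\langle g,\psi\rangle^2\}.\qquad∎$$

### A.6 Proof of Proposition 5.1

*Reduction.* Differentiating the Gaussian likelihood ratio gives $B_{kl}=\operatorname{E}\{\tau(N)(N_kN_l-\mathbf 1\{k=l\})\}$. By Bessel's inequality, $B$ is Hilbert–Schmidt. Put
$$H(\Sigma)=L_\Sigma^*BL_\Sigma,\qquad K(\Sigma)=\Sigma^{1/2}H(\Sigma)\Sigma^{1/2}.$$
Apply monotonicity at $t\eta$ and $-t\eta$, add, and let $t\to0$. This shows that $H(\Sigma)\ge H(\Sigma')$ whenever $\Sigma\le\Sigma'$. Since $H(tI)\to0$ as $t\to\infty$, we get $B\ge0$. Since $L_\Sigma\Sigma^{1/2}$ is unitary, every $K(\Sigma)$ has the same eigenvalues as $B$.

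Fix $j$. Let $P$ project on the eigenvectors of $B$ with eigenvalues at least $b_j$. Let $k$ be its rank and $s=\operatorname{tr}(PB)$. Define $\mathcal E(\Sigma)=L_\Sigma^*\operatorname{ran}P$. The leading $k$-dimensional eigenspace of $K(\Sigma)$ is then $\Sigma^{1/2}\mathcal E(\Sigma)$. We show that $\mathcal E(\Sigma)$ equals $\mathcal E:=\mathcal E(I)$ for every $\Sigma\in\mathcal C$.

We use Ky Fan's principle. If the $k$th eigenvalue of a compact nonnegative operator exceeds the next, its trace on any $k$-dimensional subspace is at most the sum of the $k$ largest eigenvalues. Equality holds only on the leading eigenspace.

We also use a change of coordinates. For $\Sigma_1\in\mathcal C$ and $S=\Sigma_1^{1/2}$, the map $\Sigma\mapsto L_{S\Sigma S}S$ defines another monotone rule. It has the same $B$, and its subspaces are $S\mathcal E(S\Sigma S)$.

Write operators in blocks relative to $\mathcal E\oplus\mathcal E^\perp$, so that $K(I)=K_1\oplus K_2$.

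*Step 1: adding noise outside $\mathcal E$.* Let $\Sigma=I\oplus tI$, with $t\ge1$ and $tb_{j+1}<b_j$. Monotonicity gives $K(\Sigma)\le K_1\oplus tK_2$. The operator on the right has leading eigenspace $\mathcal E$, on which its trace is $s$. On the leading eigenspace of $K(\Sigma)$, its trace is at least $s$. By Ky Fan's principle the two spaces coincide, so $\mathcal E(\Sigma)=\mathcal E$. Changing coordinates and repeating extends this to every $t\ge1$.

*Step 2: adding noise inside $\mathcal E$.* Let $\Sigma=\Lambda\oplus I$, with $\Lambda\ge I$. Then
$$K(\Sigma)\le\Lambda^{1/2}K_1\Lambda^{1/2}\oplus K_2. \tag{5}$$
Let $K'$ be the compression of $K(\Sigma)$ to $\mathcal E^\perp$, so that $0\le K'\le K_2$. By interlacing, the $i$th eigenvalue of $K'$ is at least the $(i+k)$th eigenvalue of $K(\Sigma)$, which is the $i$th eigenvalue of $K_2$. So $K'$ and $K_2$ have the same eigenvalues, and
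$$\operatorname{tr}(K_2-K')^2\le\operatorname{tr}\{(K_2-K')(K_2+K')\}=\operatorname{tr}K_2^2-\operatorname{tr}K'^2=0.$$
The difference between the two sides of (5) is thus nonnegative with zero compression to $\mathcal E^\perp$. It must vanish on $\mathcal E^\perp$. Hence $K(\Sigma)$ is block diagonal with second block $K_2$. As $\|K_2\|<b_j$, we get $\mathcal E(\Sigma)=\mathcal E$.

Combining Steps 1 and 2 through the change of coordinates gives $\mathcal E(\Lambda\oplus tI)=\mathcal E$ for all $\Lambda\ge I$ and $t\ge1$.

*Step 3: general noise.* Let $\Sigma\in\mathcal C$ have compression $\Lambda$ to $\mathcal E$. For $\epsilon>0$, the Cauchy–Schwarz inequality gives
$$\Sigma\le\Sigma_\epsilon:=(1+\epsilon)\Lambda\oplus(1+1/\epsilon)\|\Sigma\|I.$$
By Steps 1 and 2, $K(\Sigma_\epsilon)$ is block diagonal, with trace $s$ on $\mathcal E$.

Take a basis $f_1,\dots,f_k$ of $\mathcal E$ that is orthonormal for $\langle f,\Sigma g\rangle$. The component of $\Sigma_\epsilon^{-1/2}\Sigma f_i$ in $\mathcal E$ is $(1+\epsilon)^{-1/2}\Lambda^{1/2}f_i$, and the vectors $\Lambda^{1/2}f_i$ form an orthonormal basis of $\mathcal E$. Dropping the nonnegative second block of $K(\Sigma_\epsilon)$ yields
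$$\sum_i\langle\Sigma^{1/2}f_i,K(\Sigma)\Sigma^{1/2}f_i\rangle\ge\sum_i\langle\Sigma f_i,H(\Sigma_\epsilon)\Sigma f_i\rangle\ge\frac s{1+\epsilon}.$$
Let $\epsilon\to0$. The vectors $\Sigma^{1/2}f_i$ are orthonormal, so by Ky Fan's principle they span the leading eigenspace of $K(\Sigma)$. Thus $\mathcal E(\Sigma)=\mathcal E$.

*Conclusion.* Restore the index $j$ on $P$ and $\mathcal E$. We have $\|P_jL_\Sigma\eta\|^2=\nu(\mathcal E_j;\eta,\Sigma)$ and $B=\sum_j(b_j-b_{j+1})P_j$, which proves (a).

In case (b), the $j$th whitened moment lies in $\mathcal E_j$, has unit variance, and is uncorrelated with the moments in $\mathcal E_{j-1}$. This determines it up to sign.

For (c), symmetry makes $B$ diagonal. Put $Q=\sum_lw_lN_l^2$. Weighting a $\chi_1^2$ law by its argument gives a $\chi^2_3$ law, so for an independent $\chi_2^2$ variable and $w_l>0$,
$$B_{ll}=\Pr(Q+w_l\chi^2_2>q)-\Pr(Q>q)=\operatorname{E}\big\{e^{-(q-Q)/(2w_l)}\mathbf 1\{Q\le q\}\big\}.$$
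This is strictly increasing in $w_l$, and $B_{ll}=0$ when $w_l=0$. So $B$ and $\operatorname{diag}(w_l)$ have the same spectral projections $P_j$, in the same order.

If the rule is monotone, the squared norm of $P_j$ applied to the whitened moments is $W(\mathcal E_j)$, which gives the stated form. The converse follows from the coupling (3). ∎
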